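# Horizon-Free Learning to Defer Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to defer lets a model hand a decision to an expert who has unrecorded information. Under hidden confounding, its theory covers a single decision. Long sequences of decisions appear much harder: confounding compounds over time, and most histories never occur in the data. We show that the first difficulty removes the second. We allow arbitrary persistent confounders that obey the marginal sensitivity model at each step, and assume one-step positivity and a residual risk of the worst outcome. The best value that any policy can certify is then learnable at a polynomial rate that does not depend on the horizon. No Markov, mixing or trajectory-coverage condition is needed. For binary outcomes we determine the minimax exponent exactly, and it equals $1/2$ when the confounding is strong enough. This rate is attained by an explicit causal target that, with two actions, defers exactly when two recursively computed sharp intervals overlap.

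## Introduction

Policies learned from observational data can fail when past decisions relied on unrecorded information. Deferral is a natural safeguard, because the expert still has that information. Li et al. (2026) build a *causal target* for this task: they estimate sharp bounds on the potential outcomes and defer according to how much the bounds overlap. The underlying question is how much of the improvement over the expert that is certifiable in principle can be obtained from a finite sample.

In the applications that motivate this question, such as clinical care, an episode contains many decisions. Two obstacles then arise. Small per-step confounding can have an effect that is exponential in the horizon $T$ (Namkoong et al. 2020). And even without confounding, learning can require exponentially many episodes, since two environments may differ only after one rare action sequence. Existing guarantees restrict the memory or the timing of the confounder, and assume that the data cover the policies being compared.

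We show that these restrictions are unnecessary. An override sends people who would not have received an action into the branch of those who did. After many overrides, the people a policy sends along a history may resemble only a tiny share of those who followed it in the data. If some fixed share of the latter fail, the data cannot exclude that nearly all of the former fail. Histories that are too rare to learn about are therefore also too confounded to contribute to a guarantee.

Our main contributions are as follows:

- We prove that the sharp lower bounds on the values of **all** policies are Hölder continuous in the observed law, uniformly in the horizon. Fitting a sequence model and planning against its sharp bounds thus learns the best certifiable policy at a horizon-free polynomial rate.
- For binary outcomes, we show that the minimax regret over classes of $N$ models is of order $(\log N/n)^{\gamma}$ with $\gamma$ in closed form. The bounds match up to constants, except for a $\sqrt{\log n}$ factor at one critical exponent.
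- We give the optimal target for binary outcomes explicitly. We also show that deferral is essential: the value certified by any autonomous policy decays exponentially in $T$.

## Related Work

**Causal Policy Learning.** The marginal sensitivity model (MSM) is due to Tan (2006), and its sharp bounds to Dorn and Guo (2023). Kallus and Zhou (2021) and Hess et al. (2025) learn robust one-step policies. For sequential problems, Namkoong et al. (2020) confine confounding to one decision, while Kallus and Zhou (2020) and Bruns-Smith and Zhou (2023) assume memoryless confounders. Kausik et al. (2024) show that methods for memoryless confounders can fail when the confounder has memory. Tan (2023) allows memory and derives population sharp bounds for static strategies; our recursion (3) is a nested bound of this kind. Backward induction under partial identification also appears in Chen and Zhang (2021) and Alvarez and Ferrando (2026). None of these works gives a learning rate free of both the horizon and trajectory coverage.

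**Learning to Defer under Hidden Confounding.** Following the supervised formulation of Mozannar and Sontag (2020), confounded deferral has been studied for one decision by Jesson et al. (2021), Ghoummaid and Shalit (2024), Gao and Yin (2025) and Li et al. (2026). Regimes that use the expert's proposed action are studied by Stensrud, Laurendeau, and Sarvet (2024), and over time by Laurendeau, Sarvet, and Stensrud (2026).

**Learning over Long Horizons.** History-dependent off-policy evaluation can be exponentially hard even with unconfounded logging (Jajoo 2026). Hu and Wager (2023) obtain polynomial rates from a mixing assumption. In our results, confounding takes the place of mixing. We borrow trajectory-level Hellinger analysis from Foster, Block, and Misra (2024), who use it to imitate an expert rather than improve on one. Our proofs also adapt the Azéma–Yor drawdown construction (Carraro, El Karoui, and Obłój 2012) and the doubly robust return (Jiang and Li 2016).

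## Our Method

### Problem Setup

We observe $n$ independent trajectories $(X_1,A_1,\dots,X_T,A_T,Y)$ with law $P$. There are $K\ge2$ actions, and $Y\in[0,1]$. Observations and outcomes take finitely many values; no bound depends on how many.

A *record* is a prefix of a trajectory. A *decision record* $h$ ends in an observation. A *chance record* $s$ is empty or ends in an action. A *final record* $\tau$ is a chance record that ends in $A_T$. The nominal propensity is $e(a|h)=P(a|h)$. Conditional laws are regarded as specified at every record, including those of probability zero.

A *world* $W$ generates an episode as follows. At step $t$ it draws $X_t$ and a hidden state $U_t$, given the record and all earlier hidden states. The expert proposes an action from $e_W(\cdot|h,u)$, where $u=(U_1,\dots,U_t)$. The executed action is appended to the record. Finally $Y$ is drawn given $(\tau,u)$. All kernels are arbitrary, so confounders may persist and respond to actions. The future depends on which action was executed, but not on who chose it or on rejected proposals.

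A *policy* $\pi$ sees the record and the proposals. At each step it either defers, by executing the proposal, or overrides. It may randomize and keep memory. It is *autonomous* if it ignores the proposals. We write $V_W(\pi)$ for its expected outcome. The data are generated by always deferring.

**Assumption 1 (Sequential MSM).** *For a given $\Lambda>1$ and all $(h,u)$,*
$$e_W(a|h,u)\ \propto\ e(a|h)\,\rho(a,h,u)\qquad\text{with }\rho(a,h,u)\in[1,\Lambda].$$

For $K=2$, this is the usual odds-ratio bound with the record as covariate. Let $\mathcal W(P)$ be the set of worlds that satisfy Assumption 1 and have observed law $P$. Define the *certified value*, its optimum and the regret by
$$\underline V(\pi;P)=\inf_{W\in\mathcal W(P)}V_W(\pi),\qquad V^*(P)=\max_\pi\underline V(\pi;P),\qquad \mathrm{Reg}(\pi;P)=V^*(P)-\underline V(\pi;P).\tag{1}$$
The maximum exists because policies are mixtures of finitely many deterministic ones and $\underline V$ is an infimum of linear functions. The expert has value $\mathbb E_PY$ in every world of $\mathcal W(P)$. Hence $V^*(P)-\mathbb E_PY\ge0$ is the largest improvement over the expert that unlimited data could certify.

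### Sequential Causal-Target-based Learning to Defer

**Sharp Bounds Estimation.** We fit a trajectory law $\hat P$ by maximum likelihood over a model class $\mathcal P$. We then use $\underline V(\pi;\hat P)$ as the estimated sharp bound, with no penalty for statistical uncertainty.

**Causal Target Construction.** The causal target of a law $P$ is a maximizer $\pi_P$ of $\underline V(\cdot\,;P)$. For binary outcomes we construct it explicitly. Let
$$\varphi(v)=\max\{v/\Lambda,\ 1-\Lambda(1-v)\}.\tag{2}$$
This is the smallest success rate an action can have among those who did not receive it, if it has rate $v$ among those who did.

An *override rule* $\pi$ assigns to each decision record an action $a=a(h)$ and a set $B=B(h)$ with $a\notin B$. It replaces proposals in $B$ by $a$, and defers on the others. Define $J=J_P^\pi$ backward by $J(\tau y)=y$ and
$$J(s)=\sum_xP(x|s)J(sx),\qquad J(h)=\sum_{b\notin B}e(b|h)J(hb)+e(B|h)\,\varphi\big(J(ha)\big).\tag{3}$$
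The target $\pi_P$ is the rule that, during this backward pass, chooses
$$a(h)\in\arg\max_bJ(hb),\qquad B(h)=\{b:\ J(hb)<\varphi(J(ha))\}.\tag{4}$$

With two actions, $\pi_P$ chooses among $0$, $1$ and deferral without seeing the proposal. Write $v_a=J(ha)$ and $e_a=e(a|h)$. The one-step sharp interval for a binary outcome with mean $v_a$ is
$$I_a=\big[e_av_a+(1-e_a)\varphi(v_a),\ \ e_av_a+(1-e_a)\varphi^{-1}(v_a)\big].$$
We have $\min I_1-\max I_0=e_0(\varphi(v_1)-v_0)+e_1(v_1-\varphi^{-1}(v_0))$, and the two terms have the same sign. So the target **defers exactly when $I_0$ and $I_1$ overlap**. This is the overlap principle of Jesson et al. (2021) and Li et al. (2026), applied to certified continuation values.

**L2D Policy Learning.** Algorithm 1 returns the target of the fitted law.

> **Algorithm 1: Sequential learning to defer**
> **Input:** trajectories, confounding level $\Lambda$, model class $\mathcal P$
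> 1. Compute the maximum likelihood estimate $\hat P\in\mathcal P$.
> 2. Compute a maximizer $\pi_{\hat P}$ of $\underline V(\cdot\,;\hat P)$. For binary outcomes, use (3)–(4).
> 3. **Return** $\hat\pi=\pi_{\hat P}$.

For binary outcomes and a Markov model $\hat P$, step 2 is one backward pass over states, although the confounder need not be Markov. We make no computational claim for general outcomes.

### An Illustrative Comparison

Let $\Lambda=2$, with all propensities equal to $1/2$. At the first step, action 0 has success rate $0.3$. Action 1 leads to a second decision, whose actions have success rates $0$ and $0.8$. The expert's value is $0.35$.

**One-Step Approach.** At the first step, the observed means give $I_0=[0.225,0.45]$ and $I_1=[0.3,0.55]$. These overlap. Deferring there and acting at the second step certifies $0.5$.

**Sequential Approach.** The second decision has certified value $0.7$, so $I_1=[0.55,0.775]$. The target acts at both steps and certifies $0.55$.

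Now append many decisions that have no association with the outcome. The target defers on them and still certifies $0.55$. The certified value of every autonomous policy tends to zero.

## Theoretical Guarantees

We first establish the optimality of the explicit target and the need for deferral (Propositions 1 and 2). We then give the main results, two horizon-free regret-transfer bounds (Theorems 1 and 2). Finally we derive the learning rate and a matching lower bound (Theorems 3 and 4).

**Assumption 2 (Positivity and Residual Risk).** *There are $\kappa\in(0,1/K]$ and $\eta\in(0,1)$ such that (a) $e(a|h)\ge\kappa$ for all $a,h$, and (b) $P(Y=0|\tau)\ge\eta$ for all $\tau$.*

Part (a) concerns single steps, so importance weights can still be as large as $\kappa^{-T}$. Part (b) says that no record rules out the worst outcome. A continuous outcome can be rounded down to multiples of $\epsilon$. This changes certified values by at most $\epsilon$, and (b) becomes $P(Y<\epsilon|\tau)\ge\eta$.

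Throughout, $C$ and $c$ denote positive constants that depend **only on $(\Lambda,\kappa,\eta)$**. The Hellinger distance is $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, taken over whole trajectories.

**Proposition 1 (Optimality of the Causal Target).** *Let $Y$ be binary and let $P$ satisfy Assumption 2(a). Every override rule satisfies $J_P^\pi(\emptyset)\le\underline V(\pi;P)$. The rule (4) satisfies $J_P^{\pi_P}(\emptyset)=\underline V(\pi_P;P)=V^*(P)$.*

See Appendix A for the proof.

**Proposition 2 (Necessity of Deferral).** *Under Assumption 2, every autonomous policy satisfies $\underline V(\pi;P)\le\eta^{-1}e^{-T\Delta^2/2}$, where $\Delta=\kappa(\Lambda-1)/(\Lambda+K-1)$.*

See Appendix B for the proof. In contrast, $V^*(P)\ge\mathbb E_PY$ at every horizon.

The next theorem applies to all bounded outcomes and all policies. Put
$$\gamma_0=\frac{\eta\,(1-1/\Lambda)}{256\,\log_2(1/\kappa)}.$$

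**Theorem 1 (Horizon-Free Regret-Transfer Bound).** *Let $P$ and $P'$ satisfy Assumption 2, and let $H=H(P,P')$. For every $W'\in\mathcal W(P')$ there is a $W\in\mathcal W(P)$ such that*
$$V_W(\pi)\le V_{W'}(\pi)+CH^{2\gamma_0}\qquad\text{for all policies }\pi.$$
*Consequently,*
$$\sup_\pi\big|\underline V(\pi;P)-\underline V(\pi;P')\big|\le CH^{2\gamma_0},\qquad \mathrm{Reg}(\pi_{P'};P)\le2CH^{2\gamma_0}.$$

The proof is in Appendix C. Because the bound is uniform, it also applies within any restricted policy class, such as policies with a deferral budget.

For binary outcomes we find the exact exponent. Define
$$z_\pm=\kappa+(1-\kappa)\Lambda^{\pm1},\qquad \eta_\Lambda=\frac1{1+\Lambda},\qquad \gamma_-=\frac{\log z_-}{\log\kappa}.$$
If $\eta\ge\eta_\Lambda$, set $\gamma_+=1$. Otherwise set
$$r=\frac{\eta_\Lambda-\eta}{z_+\eta_\Lambda-\eta},\qquad\gamma_+=\frac{\log(z_+r)}{\log(\kappa r)}.$$
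Finally, let
$$\gamma_*=\min\{\gamma_-,\gamma_+\}\in(0,1),\qquad\gamma=\min\{1/2,\gamma_*\}.\tag{5}$$

**Theorem 2 (Sharp Regret-Transfer Bound).** *In the setting of Theorem 1, let $Y$ be binary. For every override rule $\pi$,*
$$\big|J_P^\pi(\emptyset)-J_{P'}^\pi(\emptyset)\big|\le CH^{2\gamma},\qquad\text{and}\qquad\mathrm{Reg}(\pi_{P'};P)\le2CH^{2\gamma}.$$
*If $\gamma_*=1/2$, both bounds carry an extra factor $\sqrt{\log(e/H)}$.*

The proof is in Appendix D. Theorems 1 and 2 can be combined with any estimator that satisfies Assumption 2 and has a Hellinger guarantee. For maximum likelihood they give the following.

**Theorem 3 (Generalization Bound).** *Let $\mathcal P$ consist of $N\ge2$ laws that satisfy Assumption 2, and let $P\in\mathcal P$. For every horizon, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(\hat\pi;P)\le C\left(\frac{\log(N/\delta)}{n}\right)^{\gamma_0}.$$
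*For binary outcomes the exponent improves to $\gamma$, with an extra factor $\sqrt{\log(en)}$ if $\gamma_*=1/2$.*

**Theorem 4 (Minimax Lower Bound).** *Let $N\ge2$, $n\ge\log_2N$ and $T\ge C\log(en)$. There is a class $\mathcal P$ of at most $N$ binary-outcome laws satisfying Assumption 2 such that every learner has*
$$\max_{P\in\mathcal P}\ \mathbb E\,\mathrm{Reg}(\hat\pi;P)\ge c\left(\frac{\log N}{n}\right)^{\gamma}.$$

The proofs are in Appendices E and F. We note three consequences.

**A phase transition.** Suppose $Y$ is binary and $\eta\ge1/(1+\Lambda)$. The minimax rate is $n^{-1/2}$ when $\Lambda>1+\kappa^{-1/2}$, and polynomially slower when $\Lambda<1+\kappa^{-1/2}$. At $\Lambda=e^{2.5}$, the true level in the synthetic study of Li et al. (2026), the values $\kappa=0.01$ and $\eta=0.08$ already give the parametric rate at every horizon. Stronger confounding lowers the benchmark $V^*$, but here it also makes that benchmark faster to learn.

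**General outcomes.** For $\Lambda\le2$ we have $\gamma\le6\eta(\Lambda-1)/\log(1/\kappa)$. To see this, use $z_-\ge1/\Lambda$ if $\eta\ge1/6$, and $1/(z_+r)\le1+6\eta(\Lambda-1)$ otherwise. In this range, the exponent $\gamma_0$ is therefore optimal up to an absolute constant factor.

**Necessity of the assumptions.** The exponent $\gamma$ tends to zero as $\eta\to0$, $\kappa\to0$ or $\Lambda\to1$. No horizon-free polynomial rate holds uniformly over any of these limits.

## Conclusion

Under persistent hidden confounding, positivity and residual risk, the best certifiable deferral policy can be learned at a rate that does not depend on the number of decisions. The horizon matters only through the complexity of the model for the observed trajectories. For binary outcomes, a recursive overlap rule attains the minimax exponent. The exact exponent for general outcomes and the logarithmic factor at $\gamma_*=1/2$ remain open.

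## Appendix

We use the standard facts $\mathrm{TV}\le H$, $\sum\sqrt{PP'}=1-H^2/2$ and $H^2(P^{\otimes n},P'^{\otimes n})\le nH^2(P,P')$. Under Assumptions 1 and 2(a), the expert gives every action positive probability. A record and hidden history that have probability zero in the data therefore have probability zero under every policy, and kernels there are immaterial. In particular, Theorems 1 and 2 are trivial when $H=0$.

### A. Proof of Proposition 1

**Validity.** Fix $W\in\mathcal W(P)$ and an override rule. Let $v(o,u)\in[0,1]$ be the value of following the rule from record $o$ with hidden history $u$. Let $\bar v(o)$ be its mean under the conditional law of $u$ given $o$ in the data. We show $\bar v\ge J$ by backward induction.

At chance records, the step is the tower property. At a decision record,
$$\bar v(h)=\sum_{b\notin B}e(b|h)\,\bar v(hb)+\sum_{b\in B}e(b|h)\,\mathbb E[v(ha,u)\mid h,b].$$
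By Bayes' rule and Assumption 1, the law of $u$ given $(h,b)$ has a density in $[1/\Lambda,\Lambda]$ with respect to its law given $(h,a)$. Applying this to $v$ and to $1-v$ gives $\mathbb E[v(ha,u)|h,b]\ge\varphi(\bar v(ha))$. Since $\varphi$ is increasing, $\bar v(h)\ge J(h)$.

**Optimality.** Let $J$ belong to the rule (4). We build a world whose hidden state is one bit $U$, initially Bernoulli with mean $J(\emptyset)$.

- At a chance record $s$, the next symbol $x$ has probability $P(x|s)J(sx)/J(s)$ if $U=1$. It has probability $P(x|s)(1-J(sx))/(1-J(s))$ if $U=0$. At a final record this gives $Y=U$.
- At a decision record, put $v=J(ha)$ and $S_b=\max\{J(hb),\varphi(v)\}$, so that $J(h)=\sum_be(b|h)S_b$. The expert proposes $b$ with probability proportional to $e(b|h)S_b$ if $U=1$, and to $e(b|h)(1-S_b)$ if $U=0$.
- After $b$ is executed, a bit equal to 1 stays 1 with probability $J(hb)/S_b$. A bit equal to 0 stays 0.

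By induction, in the data each record $o$ has probability $P(o)$, and the current bit has conditional mean $J(o)$. Every $S_b$ lies in $[\varphi(v),v]$, where $v\le\Lambda\varphi(v)$ and $1-\varphi(v)\le\Lambda(1-v)$. So Assumption 1 holds.

The bit never increases, so no policy has value above $J(\emptyset)$ in this world. Together with validity, this gives $V^*(P)\le J(\emptyset)\le\underline V(\pi_P;P)$. ∎

### B. Proof of Proposition 2

Put $q=e^{-T\Delta^2/2}$. We may assume $q\le\eta$. Let observations follow $P$. At each decision record, draw a fresh hidden action $U_t$, equal to $b$ with probability
$$\frac{1+(\Lambda-1)e(b|h)}{\Lambda+K-1}.$$
Let $e_W(a|h,u)\propto e(a|h)\Lambda^{\mathbb I\{a=U_t\}}$. In the data, $(A_t,U_t)=(a,b)$ has conditional probability $e(a|h)\Lambda^{\mathbb I\{a=b\}}/(\Lambda+K-1)$. Thus $\tau$ has the correct law. The indicators $\mathbb I\{A_t=U_t\}$ are i.i.d. with mean $\mu=\Lambda/(\Lambda+K-1)$, and are independent of $\tau$.

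Let $E$ be the event that their sum is at least $T(\mu-\Delta/2)$. By Hoeffding's inequality, $q':=\Pr(E^c)\le q$ in the data. Set $Y=0$ on $E^c$. On $E$, draw $Y=y$ with probability $(P(y|\tau)-q'\mathbb I\{y=0\})/(1-q')$, which is nonnegative by Assumption 2(b). This world belongs to $\mathcal W(P)$.

An autonomous policy matches $U_t$ with conditional probability at most $\mu-\Delta$, because $e(a|h)\le1-\kappa$. By the Azuma–Hoeffding inequality, it reaches $E$ with probability at most $q$. ∎

### C. Proof of Theorem 1

The new world will copy $W'$ on most episodes. It gives outcome zero to episodes that approach a record where the two laws disagree. A small spare population restores the observed law exactly. Set
$$\alpha=\frac1{\log_2(1/\kappa)}\le1,\qquad\beta=\frac{\eta(1-1/\Lambda)}8,\qquad\zeta=\frac{\alpha\beta}4,\qquad\varepsilon=6\sqrt\Lambda\,H^{1/4}.$$
Then $\kappa^\alpha=1/2$ and $\zeta/4=2\gamma_0$. We may assume that $H$ is small enough that
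$$\varepsilon\le1\qquad\text{and}\qquad H^{1/4}\le\beta\varepsilon^\zeta.\tag{6}$$
For larger $H$, take the unconfounded world of $P$ and enlarge $C$.

**Step 1: Recentering the expert.** Let $e'$ be the nominal propensity of $P'$. For a decision record $h$, define
$$Z(h)=\sum_{h'}\big\|\sqrt{e(\cdot|h')}-\sqrt{e'(\cdot|h')}\big\|^2,$$
where $h'$ runs over the decision prefixes of $h$, including $h$. For a trajectory, $Z$ denotes the value at its last decision record.

At each decision record, $\sum_a\sqrt{ee'}\le\exp(-\|\sqrt e-\sqrt{e'}\|^2/2)$. Summing over trajectories from the last symbol backward gives $\sum\sqrt{PP'}\exp(Z/2)\le1$. Hence $\sum\sqrt{PP'}\,Z\le H^2$. Since $P\le\sqrt{PP'}+(P-P')_+$, we obtain
$$P(Z>H)\le2H.\tag{7}$$

The expert of $W'$ has probabilities proportional to $e'\rho$. Define $W''$ by replacing them with probabilities proportional to $e\rho$ wherever $Z(h)\le H$. All other kernels are unchanged.

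The vectors $\sqrt{e\rho}$ and $\sqrt{e'\rho}$ have norm at least one, and projection onto the unit ball is a contraction. So the squared Hellinger distance between the old and new proposal laws is at most $\Lambda\|\sqrt e-\sqrt{e'}\|^2$. These distances sum to at most $\Lambda H$ along every path.

Fix any policy. By backward induction, the Hellinger affinity of its full episode laws in $W'$ and $W''$ is at least the infimum over paths of the product of the one-step affinities. This is at least $1-\Lambda H/2$. Writing $P''$ for the observed law of $W''$, we conclude that
$$\sup_\pi|V_{W''}(\pi)-V_{W'}(\pi)|\le\sqrt{\Lambda H},\qquad\mathrm{TV}(P'',P)\le2\sqrt{\Lambda H}.\tag{8}$$

**Step 2: Bad records.** For a record $o$ with $P(o)>0$, possibly a whole trajectory, let $\ell(o)=P''(o)/P(o)$. Call $o$ *bad* if $|\ell(o)-1|>H^{1/4}$, or if $o$ is a decision record with $Z(o)>H$. Let $\mathcal B$ be the event that the trajectory has a bad prefix.

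The minimal records with $|\ell-1|>H^{1/4}$ define disjoint events. Their total $P$-probability is therefore at most $2\,\mathrm{TV}(P'',P)/H^{1/4}$. By (7) and (8), $P(\mathcal B)\le\varepsilon$.

Let $M(o)=P(\mathcal B|o)$, which is a martingale. For decision records $h=sx$, define
$$R(\emptyset)=\varepsilon,\qquad R(h)=\max\big\{R(s),\ \min\{1,M(h)/\kappa\}\big\},\qquad R(ha)=R(h).$$
Positivity gives $M(ha)\le M(h)/\kappa$. Hence $M\le R$ at all chance and decision records.

Put $\sigma=R^\zeta$ and $g=1-\sigma$. For whole trajectories, put $g(\tau y)=g(\tau)\,\mathbb I\{\tau y\text{ is not bad}\}$. Put $g=0$ on $P$-null records. Then $g$ is nonincreasing along trajectories and is unchanged by actions. It vanishes at bad records, since $M=1$ there. By (6),
$$|g\,(1-\ell)|\le\beta\sigma\tag{9}$$
at every record with $P(o)>0$, where $\sigma(\tau y)$ means $\sigma(\tau)$.

**Step 3: The spare population.** Define
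$$\Phi(m,R)=(1-\eta/2)R^\zeta+\beta m^\alpha R^{\zeta-\alpha}.$$
This function is concave in $m$. It is nonincreasing in $R$ on $(0,m/\kappa]$, because there
$$\partial_R\Phi=R^{\zeta-1}\big[(1-\eta/2)\zeta-\beta(\alpha-\zeta)(m/R)^\alpha\big]\le R^{\zeta-1}[\zeta-\alpha\beta/4]=0.$$
At chance records, decision records and whole trajectories respectively, set
$$f(s)=\Phi(M(s),R(s)),\qquad f(h)=\sum_ae(a|h)f(ha),\qquad f(\tau y)=\big(1-g(\tau y)\ell(\tau y)\big)\mathbb I\{y>0\}.$$
Let $d=1-g\ell-f$. By $M\le R$ and (9), at all chance and decision records,
$$1-\tfrac\eta2\le\frac f\sigma\le1-\tfrac\eta2+\beta,\qquad0<\tfrac\eta2-2\beta\le\frac d\sigma\le\tfrac\eta2+\beta.\tag{10}$$
On whole trajectories, (9) gives $g\ell\le1$. So $f,d\ge0$ there as well, and $d(\tau y)=0$ for $y>0$.

We claim that at every chance record
$$\sum_xP(x|s)f(sx)\le f(s).\tag{11}$$
Suppose first that $s$ is not final, and let $h=sx$. Concavity gives $f(h)\le\Phi(M(h),R(h))$. If $R(h)>R(s)$, then $R(h)\le M(h)/\kappa$, so monotonicity applies. In either case $f(h)\le\Phi(M(h),R(s))$. Jensen's inequality now gives (11).

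Now let $s=\tau$ be final. The quantity $1-g\ell$ at $\tau y$ is at most $\sigma+\beta\sigma$ if $\tau y$ is not bad, and equals $\sigma+g(\tau)$ if it is. By Assumption 2(b), the left side of (11) is at most
$$(1-\eta)\sigma+\beta\sigma+g(\tau)M(\tau).$$
Moreover, $gM\le(1-R^\zeta)R\le\zeta R\log(1/R)\le\zeta\sqrt R\le\zeta\sigma$. Since $\beta+\zeta\le\eta/2$, the total is at most $(1-\eta/2)\sigma\le f(\tau)$. This proves (11).

**Step 4: The new world.** The hidden state of $W$ includes a mode: *live*, *spare* or *lost*. The initial probabilities are $g(\emptyset)$, $f(\emptyset)$ and $d(\emptyset)$. A live episode also carries a hidden history of $W''$. At a chance record $s$:

- A live episode draws the next symbol $x$ and hidden state as in $W''$. It keeps the draw with probability $g(sx)/g(s)$. Otherwise it discards the draw and becomes lost.
- A spare episode emits $x$ and remains spare with probability $P(x|s)f(sx)/f(s)$. With the remaining probability, which is nonnegative by (11), it becomes lost.
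- A lost episode, including one that has just become lost, emits $x$ with probability proportional to $P(x|s)d(sx)$.

At a decision record, a live episode uses the expert of $W''$. A spare episode proposes $a$ with probability $e(a|h)f(ha)/f(h)$, and a lost one with probability $e(a|h)d(ha)/d(h)$. The last probabilities sum to one because $g(ha)=g(h)$ and $\ell(h)=\sum_ae(a|h)\ell(ha)$.

Under constant deferral, the probabilities of reaching $o$ in the three modes are
$$g(o)P''(o),\qquad f(o)P(o),\qquad d(o)P(o).$$
The first two follow by multiplying transition probabilities. The third follows by induction: at a chance step, the total mass that is lost is what the other two modes leave over, namely $P(s)\sum_xP(x|s)d(sx)$. The three probabilities sum to $P(o)$, so $W$ has observed law $P$.

It remains to check Assumption 1. A live episode visits only records with $g>0$. There $Z(h)\le H$, so its proposal probabilities are proportional to $e\rho$. For the other modes, $\sigma(ha)$ does not depend on $a$. With $t=1-1/\Lambda$, (10) gives
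$$\frac{f(ha)}{f(hb)}\le1+2\beta\le\Lambda,\qquad\frac{d(ha)}{d(hb)}\le\frac{1+t/4}{1-t/2}\le\frac1{1-t}=\Lambda.$$
Thus $W\in\mathcal W(P)$.

**Step 5: Comparing values.** Fix any policy. Lost episodes have $Y=0$. An episode ends spare only if it starts spare, which has probability $f(\emptyset)\le\varepsilon^\zeta$. The measure of episodes that remain live is dominated by the episode law of the same policy in $W''$. Therefore, by (8),
$$V_W(\pi)\le V_{W''}(\pi)+\varepsilon^\zeta\le V_{W'}(\pi)+\sqrt{\Lambda H}+\varepsilon^\zeta\le V_{W'}(\pi)+CH^{\zeta/4}.$$
Taking the infimum over $W'$, and then exchanging $P$ and $P'$, gives the uniform bound. Applying that bound to $\pi_P$ and $\pi_{P'}$ gives the regret bound. ∎

### D. Proof of Theorem 2

Assume $H\le1$, and write $J=J_P^\pi$ and $J'=J_{P'}^\pi$. Put $p=1/(1-\gamma_*)>1$. Definition (5) gives
$$\kappa^{1-p}z_-^p\le1,\qquad\text{and}\qquad\kappa^{1-p}z_+^p\,r\le1\ \text{ if }\eta<\eta_\Lambda.\tag{12}$$

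Call a decision record *active* if $B(h)\ne\emptyset$. At an active record, let $v=J(ha)$. Let $y\mapsto\lambda y+\chi$ be the affine piece of $\varphi$ attained at $v$. Thus $(\lambda,\chi)=(1/\Lambda,0)$ if $v\le1-\eta_\Lambda$, and $(\lambda,\chi)=(\Lambda,1-\Lambda)$ otherwise.

Define a weight that starts at $w(\emptyset)=1$ and changes only after active records:
$$w(hb)=w(h)\times\begin{cases}1+\lambda\,e(B|h)/e(a|h),&b=a,\\0,&b\in B,\\1,&\text{otherwise.}\end{cases}$$
The first factor lies in $[1+\kappa/\Lambda,\ 1+\Lambda/\kappa]$. Let $w^*$ be the maximum weight along the trajectory.

**Step 1: A horizon-free tail bound.** Let $\psi=1-\eta-J$ at chance and decision records. It is nonnegative by Assumption 2(b) and $\varphi(v)\le v$. We show that $w^p\psi$ is a $P$-supermartingale up to the final record.

Only active records need checking. Put $t=e(a|h)/(e(a|h)+e(B|h))\in[\kappa,1]$ and $z=t+(1-t)\lambda$. After cancelling the actions outside $B\cup\{a\}$, the required inequality is
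$$t^{1-p}z^p\,(1-\eta-v)\le t(1-\eta-v)+(1-t)(1-\eta-\varphi(v)).$$
The left side is convex in $t$, since $(t,z)\mapsto t(z/t)^p$ is jointly convex. The right side is affine in $t$, and the two sides agree at $t=1$. It therefore suffices to check $t=\kappa$.

If $\lambda=1/\Lambda$, the inequality follows from (12) and $\varphi(v)\le v$. If $\lambda=\Lambda$, put $y=1-v\in[\eta,\eta_\Lambda)$. The inequality then reads
$$\kappa^{1-p}z_+^p(y-\eta)\le z_+y-\eta.$$
Both sides are affine in $y$. It holds at $y=\eta$ because $z_+>1$, and at $y=\eta_\Lambda$ by (12).

At every active record, $\psi\ge\kappa(1-\eta-\varphi(1-\eta))>0$. If $w^*>x\ge1$, some active record has weight at least $x/(1+\Lambda/\kappa)$. The maximal inequality for nonnegative supermartingales yields
$$P(w^*>x)\le Cx^{-p}.\tag{13}$$

**Step 2: One statistic for both laws.** Fix $L\ge1$. Stop at the first record with $w>L$, or after $Y$ if there is none. At each active record before the stop, with next action $A$, collect the increment
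$$w(h)\left[\mathbb I\{A\in B\}\big(\lambda J'(ha)+\chi\big)-\mathbb I\{A=a\}\,\lambda J'(ha)\frac{e(B|h)}{e(a|h)}\right].$$
Let $S$ be the running sum of these increments. At the stop, define $G=S+wY\,\mathbb I\{w^*\le L\}$.

Under $P'$, the process $S+wJ'$ is a supermartingale. Indeed, after an active record, the increment plus $w(hA)J'(hA)$ equals $w(h)J'(hA)$ if $A\notin B$. If $A\in B$, it equals $w(h)(\lambda J'(ha)+\chi)\le w(h)\varphi(J'(ha))$. By (3), its conditional mean is at most $w(h)J'(h)$. Hence
$$\mathbb E_{P'}G\le J'(\emptyset).$$

Under $P$, the two terms containing $J'$ cancel in conditional mean. The increment therefore has mean $w(h)e(B|h)\chi$, and $S+wJ$ is a martingale by (3). The weight at the stop is at most $CL$, so (13) gives
$$\mathbb E_PG\ge J(\emptyset)-CL^{1-p}.$$

A nonzero increment has size at most $Cw(h)$. It is followed either by weight zero or by an increase of the weight by a factor of at least $1+\kappa/\Lambda$. Summing a geometric series gives
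$$|G|\le C\min\{w^*,L\}.\tag{14}$$

**Step 3: Change of measure.** We have $P-P'=2\sqrt P(\sqrt P-\sqrt{P'})-(\sqrt P-\sqrt{P'})^2$. By Cauchy–Schwarz and Step 2,
$$J(\emptyset)-J'(\emptyset)\le CL^{1-p}+2H\sqrt{\mathbb E_PG^2}+CH^2L.$$
By (13) and (14), $\mathbb E_PG^2$ is at most $CL^{2-p}$ if $p<2$, at most $C\log(eL)$ if $p=2$, and at most $C$ if $p>2$. Take $L=H^{-2/p}$. The right side is then at most the claimed bound, which we call $\omega$. Exchanging $P$ and $P'$ proves the first assertion.

Finally, Proposition 1 gives
$$\underline V(\pi_{P'};P)\ge J_P^{\pi_{P'}}(\emptyset)\ge V^*(P')-\omega\ge J_{P'}^{\pi_P}(\emptyset)-\omega\ge V^*(P)-2\omega.\qquad∎$$

### E. Proof of Theorem 3

Fix $P'\in\mathcal P$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $P'$ has likelihood at least that of $P$ is at most $(1-H^2(P,P')/2)^n$. By a union bound,
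$$H^2(P,\hat P)\le\frac{2\log(N/\delta)}n$$
with probability at least $1-\delta$. Now apply Theorem 1 or Theorem 2. ∎

### F. Proof of Theorem 4

Let $D=\lfloor\log_2N\rfloor$ and $x=D/n\le1$.

**Step 1: Two chains.** A *sink of value $m$* is a record after which actions are uniform, observations are constant and $Y$ has mean $m$. The target defers after such a record and has value $m$.

A *chain* has $k$ stages. At each stage, action 1 has probability $\kappa$. The other actions share the remaining probability equally and lead to sinks of value 0. After action 1, the next observation continues the chain with probability $q$, and otherwise enters a sink of value $1-\eta$. Completing all stages leads to a sink of value $m$. By (3)–(4), a stage maps the next value $v$ to
$$F(v)=\kappa y+(1-\kappa)\varphi(y),\qquad\text{where }y=qv+(1-q)(1-\eta).$$

We choose $k$, $q$ and end values $m_0<m_1\le1-\eta$ so that the initial values $v_i=F^k(m_i)$ satisfy
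$$\varphi(v_1)\le v_0,\qquad v_1-v_0\ge cx^\gamma,\qquad(\kappa q)^kH^2\big(\mathrm{Ber}(m_0),\mathrm{Ber}(m_1)\big)\le x/4.\tag{15}$$
In the first two cases below, $k$ is the least integer with $(\kappa q)^k\le x/8$.

- **Case $\gamma=\gamma_-$.** Take $q=1$, $m_1=\min\{1-\eta,1-\eta_\Lambda\}$ and $m_0=m_1/\Lambda$. Then $v_i=z_-^km_i=\kappa^{k\gamma}m_i$.
- **Case $\gamma=\gamma_+$.** Take $q=r$ and $m_0=1-z_+\eta_\Lambda\in(0,1-\eta)$. At $v=m_0$ we have $y=1-\eta_\Lambda$. So $F$ fixes $m_0$ and is affine on $[m_0,1-\eta]$ with slope $z_+r=(\kappa r)^\gamma<1$. Take $m_1=m_0+c_1$, with $c_1$ so small that $m_1\le1-\eta$ and $\varphi(m_1)\le m_0$. Then $v_0=m_0$ and $v_1-v_0=c_1(\kappa r)^{k\gamma}$.
- **Case $\gamma=1/2$.** Take $k=0$, $m_0=(1-\eta)/2$ and $m_1=m_0+c_1\sqrt x$ for a small constant $c_1$.

In each case (15) holds, and $k+2\le C\log(en)$.

**Step 2: The model class.** For $\theta\in\{0,1\}^D$, let $X_1$ be uniform on $D$ contexts. In context $j$, the first action equals 1 with probability $\kappa$ and leads to the chain with end value $m_{\theta_j}$. The other actions are equally likely and lead to sinks of value
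$$\bar m=\tfrac12\big(\varphi(v_0)+\varphi(v_1)\big)\le v_0.$$
The resulting laws $P_\theta$ satisfy Assumption 2. By Proposition 1,
$$V^*(P_\theta)=\frac1D\sum_j\Big[\kappa v_{\theta_j}+(1-\kappa)\max\{\bar m,\varphi(v_{\theta_j})\}\Big].$$

**Step 3: Regret of an arbitrary policy.** Consider the following world. In context $j$, a hidden bit has mean $v_{\theta_j}$ given that the first proposal is 1, and mean $\varphi(v_{\theta_j})$ given any other proposal. If action 1 is executed, run the world of Appendix A on the chain, starting from this bit. Otherwise ignore the bit and follow the sink. As in Appendix A, this world belongs to $\mathcal W(P_\theta)$.

Given proposal 1, any policy earns at most $v_{\theta_j}$. Given another proposal, it earns at most $\varphi(v_{\theta_j})$ by executing action 1, and $\bar m$ otherwise. Let $t_j$ be its probability of executing action 1 first, given context $j$ and a proposal other than 1. This number depends on the policy but not on $\theta$. Since $\varphi$ has slope at least $1/\Lambda$,
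$$\mathrm{Reg}(\pi;P_\theta)\ge\frac{(1-\kappa)(v_1-v_0)}{2\Lambda}\cdot\frac1D\sum_j|t_j-\theta_j|.\tag{16}$$

**Step 4: Assouad's argument.** If $\theta$ and $\theta'$ differ in one coordinate, (15) gives $H^2(P_\theta,P_{\theta'})\le x/(4D)=1/(4n)$. The two sample laws are then within total variation $1/2$. So for uniformly random $\theta$, every learner has $\mathbb E|t_j-\theta_j|\ge1/4$ for each $j$. Combining this with (15) and (16), the average regret is at least $cx^\gamma$. Since $D\ge\frac12\log_2N$, the theorem follows. ∎
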